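# Learning curves for finite-width Bayesian neural networks with power-law targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the learning curves of a Bayesian ReLU network with one hidden layer and Gaussian weights, when the width $N$ and the sample size $n$ grow together in a fixed input dimension $d$. The results hold for every bounded target and all widths above an explicit threshold that is sublinear in $n$. The leading terms are those of Gaussian process regression with one change: in the term that depends on the target, the kernel solves a convex variational problem. This problem interpolates between the RKHS norm and the Barron norm. Below a critical width, rough targets are learned with a better exponent than at infinite width, and the decay of their eigenexpansion no longer determines the exponent. For a step function with uniform inputs and noise variance $\sigma^2$, the critical width is $n^{(2d+2)/(d+3)}$. Below it, the squared bias is asymptotic to $\sigma N^{1/4}/\sqrt{6n}$ in every dimension.

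## 1 Introduction

Learning curves of Gaussian processes (GPs) are often studied as a model for those of neural networks. The model sends the width to infinity before the sample size, whereas a learning curve concerns large samples at a given width. This leaves two questions. How wide must a network be to follow the GP curve, and which curve does it follow otherwise? We answer both for shallow ReLU networks, using the exact posterior over both layers. We first review earlier work and then list our contributions.

**Gaussian process learning curves.** Spectral formulas for GP and kernel regression were developed by Sollich and Halees (2002), Bordelon et al. (2020) and Cui et al. (2021). Our starting point is the work of Jin, Banerjee and Montúfar (2021). They proved asymptotically exact formulas for the stochastic complexity, the Bayesian generalization error and the excess mean squared error. For eigenvalues $p^{-\alpha}$ and target coefficients $p^{-\beta}$, the errors have order $n^{1/\alpha-1}+n^{(1-2\beta)/\alpha}$. They proposed finite width as a direction for further work. Li et al. (2023) obtained the rates under weaker assumptions, again for a fixed kernel.

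**Bayesian networks of finite width.** On a fixed dataset, the posterior converges to that of the neural network GP (NNGP) of Neal (1996) as the width grows (Hron et al., 2020; Trevisan, 2023). Singular learning theory treats a fixed model and a growing sample (Watanabe, 2009). In the joint limit, exact results are known for linear networks (Hanin and Zlokapa, 2023), and there are statistical physics predictions for nonlinear ones (Pacelli et al., 2023). Contraction theorems give upper bounds on rates for suitable architectures and priors (Kong and Kim, 2024; Castillo and Egels, 2024). Vaintrob and Hänni (2026) compare finite and infinite width up to polynomial factors in the mean-field scaling.

**Feature learning and adapted kernels.** The idea that the posterior selects a kernel by balancing fit against relative entropy is known. It appears in Seroussi et al. (2023), Yang et al. (2023) and Lauditi et al. (2025), and is related to the mean-field free energy of Mei et al. (2018). Papagiannouli et al. (2026) prove such a principle by large deviations, for a fixed finite set of inputs and a likelihood tempered by the width. The role of a few large neurons was identified by physics methods (van Meegen and Sompolinsky, 2025; Rubin et al., 2025). Bordelon et al. (2025) found, in a solvable model of training, that feature learning improves exponents for targets outside the RKHS. To our knowledge, sharp learning curves had not been proved for a nonlinear Bayesian network in the nonparametric setting considered here.

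**Contributions.**

- We obtain the stochastic complexity, with its leading constant, for every bounded target (Theorem 5). We give corresponding formulas for both generalization errors (Theorems 6 and 7). The width may be much smaller than $n$, and both the standard and the mean-field scalings are allowed.
- We show that the network penalizes an infimal convolution of the squared RKHS norm and the Barron norm. We also give a sharp sufficient width for the NNGP formulas (Theorem 8).
- For targets with a given exponent $\beta$, we find the best and the worst stochastic complexity at each width. Explicit targets attain both and have different learning curves (Theorems 9 and 10).
- For a step function we compute the learning curve in closed form (Theorem 11). When $d\ge2$, even $N\gg n$ does not ensure the NNGP exponent.

## 2 Bayesian learning and generalization error for finite-width networks

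Let $\rho$ be a probability measure on $\Omega=[-1,1]^d$ whose density is bounded above and away from zero. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho)$, and $|\cdot|$ for the Euclidean norm. The data $D_n$ consist of
$$y_i=f(x_i)+\epsilon_i,\qquad x_i\sim\rho,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),\qquad i=1,\dots,n,$$
with all $x_i,\epsilon_i$ independent. For a function $v$, let $v(\mathbf x)=(v(x_i))_{i\le n}$.

Put $\tilde x=(x,1)$ and $\varphi_w(x)=(w\cdot\tilde x)_+$. The network and its prior are
$$x\mapsto\frac{\kappa}{\sqrt N}\sum_{j=1}^N a_j\varphi_{w_j}(x),\qquad a_j\sim\mathcal N(0,1),\qquad w_j\sim\nu_0:=\mathcal N(0,I_{d+1}),$$
with independent weights. The standard scaling is $\kappa=1$, and the mean-field scaling is $\kappa=N^{-1/2}$. The likelihood is Gaussian with variance $\sigma^2$. We denote the posterior law of $\mathbf w=(w_1,\dots,w_N)$ by $\pi$.

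**Definition 1.** Let $Z(D_n)$ be the marginal likelihood, $p_n(\cdot\mid x)$ the posterior predictive law, and $\bar m$ the posterior mean function. The *normalized stochastic complexity*, the *Bayesian generalization error* and the *excess mean squared error* are
$$F^0=-\log\frac{Z(D_n)}{\prod_i\mathcal N(y_i\mid f(x_i),\sigma^2)},\qquad G=\int \mathrm{KL}\big(\mathcal N(f(x),\sigma^2)\,\|\,p_n(\cdot\mid x)\big)\,d\rho,\qquad M=\|f-\bar m\|^2 .$$

For a positive measure $\nu$ on $\mathbb R^{d+1}$ with $[\nu]:=\int|w|^2d\nu<\infty$, define
$$k_\nu(x,x')=\kappa^2\int\varphi_w(x)\varphi_w(x')\,d\nu(w).$$
Let $L_\nu$ be its integral operator on $L^2(\rho)$ and $K_\nu$ its Gram matrix on the inputs. Its RKHS norm and the Barron norm (Bach, 2017a) are
$$\|v\|_\nu=\inf\Big\{\|b\|_{L^2(\nu)}:v=\kappa\!\int b\,\varphi_w\,d\nu\Big\},\qquad \|v\|_{\mathcal B}=\inf\Big\{|\gamma|(S^d):v=\int_{S^d}\varphi_u\,d\gamma\Big\}.$$
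The subscript $0$ stands for $\nu_0$, so $k_0$ is the NNGP kernel. The central quantity is
$$\mathcal E=\inf_{\nu}\Big\{\frac{n}{2\sigma^2}\Big\langle f,\big(I+\tfrac n{\sigma^2}L_\nu\big)^{-1}f\Big\rangle+N\,\mathrm{KL}(\nu\|\nu_0)\Big\},\tag{1}$$
where $\nu$ ranges over probability measures. This problem is deterministic and convex.

**Proposition 2 (The adapted kernel).** For bounded $f$, problem (1) has a unique minimizer $\nu_*$. It satisfies
$$\frac{d\nu_*}{d\nu_0}\propto e^{\psi^2/(2N)},\qquad \psi(w)=\frac{n\kappa}{\sigma^2}\langle r,\varphi_w\rangle,\qquad r:=\big(I+\tfrac n{\sigma^2}L_{\nu_*}\big)^{-1}f,$$
and $\max_{S^d}|\psi|<\sqrt N$.

The proof is in Appendix A.

## 3 Asymptotic analysis of finite-width networks

Set $\bar s=(d+3)/2$ and $\alpha=(d+3)/d$. The RKHS of $k_0$ is the Sobolev space $H^{\bar s}(\Omega)$, with
$$\kappa\|v\|_0\asymp\|v\|_{H^{\bar s}}\tag{2}$$
(Liu et al., 2025, Theorem 2.3). Hence the eigenfunctions of $L_0$ form a basis of $L^2(\rho)$, and the eigenvalues satisfy $\lambda_p\asymp\kappa^2p^{-\alpha}$.

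We fix $d,\rho,\sigma,f$ and let $N,\kappa$ depend on $n\to\infty$. Define
$$d_n=(n\kappa^2)^{1/\alpha},\qquad B=d_n+\mathcal E,\qquad \omega=1+\mathcal E/N .$$
Let $c_0>0$ be an arbitrarily small constant.

**Assumption 3 (Target and scale).** The target $f$ is bounded, $\kappa\le1$, and $n\kappa^2\ge n^{c_0}$.

**Assumption 4 (Width).** $N\ge n^{c_0}d_n\,\omega^{1/\alpha}$.

The quantity $d_n\omega^{1/\alpha}$ bounds the effective dimension of the adapted kernel, up to a constant. Since $\mathcal E=O(n)$, Assumption 4 holds for every bounded target once $N\ge n^\gamma$ with $\gamma>2d/(2d+3)$. We make no assumption on the eigenfunctions.

The terms due to the noise are
$$T_1=\frac12\sum_p\Big[\log\Big(1+\frac{n\lambda_p}{\sigma^2}\Big)-\frac{n\lambda_p}{\sigma^2+n\lambda_p}\Big]\asymp d_n,\qquad V=\frac{\sigma^2}n\sum_p\Big(\frac{n\lambda_p}{\sigma^2+n\lambda_p}\Big)^2\asymp\frac{d_n}n .$$
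The notation $o_P$ refers to the joint law of the inputs and the noise.

### 3.1 Asymptotics of the normalized stochastic complexity

**Theorem 5.** Under Assumptions 3 and 4,
$$F^0=(1+o_P(1))\,(T_1+\mathcal E),\qquad \mathrm{KL}(\pi\,\|\,\nu_*^{\otimes N})=o_P(B).$$

The full proof is in Appendix C.1.

*Proof sketch.* Given $\mathbf w$, the network is a GP. Thus $F^0$ is the minimum, over laws of $\mathbf w$, of a relative entropy plus an averaged GP stochastic complexity.

- **Construction step.** Independent sampling from $\nu_*$ need not reproduce its kernel, because rare large neurons can carry much of the fit. We sample the small neurons and replace the large ones by a sparse configuration with asymptotically no greater cost.
- **Coupling step.** Any law of $\mathbf w$ with relative entropy $O(B)$ pays the NNGP log-determinant, up to $o(B)$. We prove this by coupling it with the prior.
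- **Duality step.** We expand the data fit around the sum of $r$ and the NNGP residual of the noise. This gives a matching lower bound, with nonnegative remainders that control the posterior.

### 3.2 Asymptotics of the Bayesian generalization error

**Theorem 6.** Under Assumptions 3 and 4, for every fixed $U>0$,
$$\frac{V+\|\min(|r|,U)\|^2}{2\sigma^2}-o_P(B/n)\ \le\ G\ \le\ \frac{V+\|r\|^2}{2\sigma^2}+o_P(B/n).$$

The two bounds agree when large values of $r$ contribute negligibly to its norm.

### 3.3 Asymptotics of the excess mean squared error

**Theorem 7.** Under Assumptions 3 and 4,
$$M=V+\|r\|^2+o_P(B/n).$$

The remainder is of lower order whenever $\mathcal E=O(d_n+n\|r\|^2)$, as in all the examples below. Theorems 6 and 7 are proved in Appendix C.2. If $\nu_*$ is replaced by $\nu_0$, the three expressions become those of Jin et al. (2021, Theorems 7, 9 and 12).

### 3.4 Dependence on the width

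Let $r_\infty=(I+\frac n{\sigma^2}L_0)^{-1}f$ and $\mathcal E_\infty=\frac n{2\sigma^2}\langle f,r_\infty\rangle$ be the NNGP values. At fixed $\kappa$, (1) shows that $\mathcal E$ is nondecreasing in $N$ and at most $\mathcal E_\infty$.

**Theorem 8.** Under Assumption 3, the following hold.

(i) For a constant $c>0$, we have $c\,\mathcal H\le\mathcal E\le\mathcal H$, where
$$\mathcal H=\inf_{v_1,v_2}\Big\{\frac n{2\sigma^2}\|f-v_1-v_2\|^2+\frac12\|v_1\|_0^2+\frac{\sqrt N}\kappa\|v_2\|_{\mathcal B}\Big\}.$$

(ii) If $d_n\mathcal E_\infty=o(N)$, then $\mathcal E=(1+o(1))\mathcal E_\infty$ and $n\|r-r_\infty\|^2=o(\mathcal E_\infty)$.

The penalty in (i) has the dense-plus-sparse form of the lava estimator (Chernozhukov et al., 2017). Here it arises from independent Gaussian weights.

Let $\mu_p$ be the coefficients of $f$ in the eigenbasis of $L_0$. We consider the power law
$$\sum_{j>p}\mu_j^2\asymp p^{1-2\beta},\qquad s:=d(\beta-\tfrac12)\in(0,\tfrac32).\tag{3}$$
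The tail condition follows from the source condition of Jin et al. The restriction $s<3/2$ means $\beta<\alpha/2$, which is the range where the target dominates their learning curve. Define
$$\delta_\theta=\min\Big\{(n\kappa^2)^{-1/(d+3)},\ \Big(\frac{\sqrt N}{n\kappa}\Big)^{1/(s+\theta)}\Big\}.$$

**Theorem 9.** Under Assumption 3 and (3), there are constants $c,C>0$ such that
$$c\,n\,\delta_{3/2}^{2s}\le\mathcal E\le C\,n\,\delta_{\bar s}^{2s}.$$

The first entry of $\delta_\theta$ gives the NNGP rate, and the second gives the rate with feature learning. Theorems 8–11 are proved in Appendix C.3.

## 4 Examples

We consider two families of targets.

- The *ridge target* is $f(x)=x_1^{s-1/2}\mathbf 1\{x_1>0\}$, for $\frac12\le s<\frac32$. For it we set $\theta=\frac32$.
- The *diffuse target* is $f(x)=\sum_{j\ge0}2^{-js}\sum_k\varepsilon_{jk}\Upsilon(2^jx-k)$, for $0<s<\frac32$. For it we set $\theta=\bar s$. Here $\Upsilon\in C^{d+3}$ is a compactly supported orthonormal wavelet, and only terms supported in $\Omega$ are kept. The $\varepsilon_{jk}$ are independent fair signs, drawn once. Our statements hold for almost every draw.

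**Theorem 10.** Both targets satisfy (3). Under Assumption 3,
$$\mathcal E/n\asymp\|r\|^2\asymp\|\min(|r|,1)\|^2\asymp\delta_\theta^{2s}.$$
If Assumption 4 also holds, then $F^0/n$, $G$ and $M$ are all $\Theta(d_n/n+\delta_\theta^{2s})$ with probability tending to one.

For $\kappa=1$, the exponent changes at the critical width $N_c=n^{2-(s+\theta)/\bar s}$. For the ridge target $N_c\asymp d_n\mathcal E_\infty$, so the threshold in Theorem 8(ii) has the optimal order. For the diffuse target $N_c\asymp\mathcal E_\infty$.

| Target | $N_c$ | $N=n^{3/4}$ | $N=n$ | $N\ge n^{4/3}$ |
|---|---|---|---|---|
| ridge (a step) | $n^{4/3}$ | $n^{-5/16}$ | $n^{-1/4}$ | $n^{-1/6}$ |
| diffuse | $n^{5/6}$ | $n^{-5/28}$ | $n^{-1/6}$ | $n^{-1/6}$ |

*Table 1. Critical widths and orders of $G$ and $M$ for $d=3$, $\kappa=1$, $s=1/2$. Both rows have $\alpha=2$ and $\beta=2/3$.*

**Theorem 11.** Let $\rho$ be uniform and $f=\mathbf 1\{x_1>0\}$. Suppose that Assumptions 3 and 4 hold and that $n\kappa^2(\sqrt N/(n\kappa))^{\bar s}\to0$. For $\kappa=1$, the last condition is $N=o(n^{(2d+2)/(d+3)})$. Then, up to factors $1+o_P(1)$,
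$$F^0=T_1+\frac{N^{1/4}\sqrt n}{\sigma\sqrt{6\kappa}},\qquad M=2\sigma^2G=V+\frac{\sigma N^{1/4}}{\sqrt{6\kappa n}} .$$

For $\kappa=1$, $N=n$ and $2\le d\le8$, this gives $M\sim\sigma n^{-1/4}/\sqrt6$, while the NNGP rate is $n^{-1/(d+3)}$. In the mean-field scaling with $n^{3/5}\le N\le n^{1-c_0}$, it gives $M\sim\sigma\sqrt{N/(6n)}$ in every dimension.

## 5 Conclusion

Under Assumption 4, finite width leaves the noise terms of the GP formulas unchanged and replaces the target term by the convex problem (1). For rough targets this changes the exponent over a polynomial range of widths. In that range the spatial distribution of the singularities matters, so $\alpha$ and $\beta$ do not suffice to predict the learning curve.

Our results concern the exact posterior of a network with one hidden layer. They do not cover deeper networks, gradient training, or widths that violate Assumption 4.

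# Appendix

Dividing the outputs by $\sigma$ replaces $(f,\kappa)$ by $(f/\sigma,\kappa/\sigma)$. We therefore take $\sigma=1$ and $\kappa\le C$. The positive constants $c,C$ depend only on $d,\rho,f,\sigma,c_0$, and $n$ is large. "Whp" means with probability tending to one. The letter $u$ denotes a point of $S^d$, and $\tau$ is the uniform probability on $S^d$. Put
$$J(\nu)=N\,\mathrm{KL}(\nu\|\nu_0),\qquad \eta=1/\log n.$$
We use the elementary bounds
$$\|v\|_\infty+\mathrm{Lip}(v)\le C\|v\|_{\mathcal B},\qquad \|v\|_{\mathcal B}\le\kappa[\nu]^{1/2}\|v\|_\nu,\qquad \rho(|u\cdot\tilde x|\le t)\le Ct.\tag{4}$$

For a positive semidefinite trace-class operator $A$, let $\mathrm{ld}(A)=\log\det(I+A)$ and $\mathrm{df}(A)=\operatorname{Tr}A(I+A)^{-1}$. Both functionals are monotone, concave and subadditive, and $\mathrm{df}\le\mathrm{ld}$. We write $A'\approx_\eta A$ if $-\eta(I+A)\preceq A'-A\preceq\eta(I+A)$.

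We also use three published inequalities.

**(P)** (Bolley and Villani, 2005.) If $\mu,\nu$ are probability measures and $\int e^{c|w|^2}d\mu<\infty$, then
$$[\,|\nu-\mu|\,]\le C_\mu\big(\mathrm{KL}(\nu\|\mu)^{1/2}+\mathrm{KL}(\nu\|\mu)\big).$$
In particular, $[\nu]\le C(1+J(\nu)/N)$.

**(M)** (Marton, 1986.) A law $Q$ can be coupled with $\nu_0^{\otimes N}$ so that the expected number of differing coordinates is at most $(N\,\mathrm{KL}(Q\|\nu_0^{\otimes N})/2)^{1/2}$.

**(B)** (Operator Bernstein; Minsker, 2017.) Let $A_i\succeq0$ be independent trace-class operators with $A=\sum\mathbb EA_i$. If $\|(I+A)^{-1/2}A_i(I+A)^{-1/2}\|\le b$, then $\sum A_i\approx_\eta A$ outside an event of probability $C(1+\mathrm{df}(A))e^{-c\eta^2/b}$.

## A Proofs related to the adapted kernel and the marginal likelihood

For $q\in L^2(\rho)$, put $\psi_q(w)=n\kappa\langle q,\varphi_w\rangle$. The Gibbs variational principle and radial integration give
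$$\Gamma(q):=\sup_\nu\Big\{\frac12\int\psi_q^2d\nu-J(\nu)\Big\}=N\log\int e^{\psi_q^2/2N}d\nu_0=N\log\int\Big(1-\frac{\psi_q^2}N\Big)^{-\frac{d+1}2}d\tau .\tag{5}$$
The value is infinite if $\max_{S^d}|\psi_q|>\sqrt N$.

Let $\mathcal I(v)=\inf_\nu\{\frac12\|v\|_\nu^2+J(\nu)\}$. This function is convex, since $\int b^2d\nu$ is jointly convex in the measures $(b\nu,\nu)$. We have
$$\mathcal E=\inf_v\Big\{\frac n2\|f-v\|^2+\mathcal I(v)\Big\},\qquad \Gamma(q)=\sup_v\{n\langle q,v\rangle-\mathcal I(v)\}.$$
It follows that, for every $q$,
$$\mathcal E\ge n\langle q,f\rangle-\tfrac n2\|q\|^2-\Gamma(q).\tag{6}$$

*Proof of Proposition 2.* Take a minimizing sequence $\nu_k$ and put $v_k=f-(I+nL_{\nu_k})^{-1}f$. By strong convexity, $v_k$ converges in $L^2$ to a limit $v_*$ that does not depend on the sequence. By (4) and (P), the function $r:=f-v_*$ is bounded. Set $\psi=\psi_r$ and $\mathcal I_*=\mathcal E-\frac n2\|r\|^2$.

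Evaluate the objective at $v_k+t(v-v_k)$, let $k\to\infty$, and then let $t\downarrow0$. This gives $\mathcal I(v)\ge\mathcal I_*+n\langle r,v-v_*\rangle$ for all $v$. Hence
$$\Gamma(r)\le n\langle r,v_*\rangle-\mathcal I_*\le\liminf_k\Big\{\frac12\int\psi^2d\nu_k-J(\nu_k)\Big\}.$$
In particular $\Gamma(r)$ is finite, so $\nu_*\propto e^{\psi^2/2N}\nu_0$ is well defined. The expression in braces equals $\Gamma(r)-N\,\mathrm{KL}(\nu_k\|\nu_*)$. Therefore $\mathrm{KL}(\nu_k\|\nu_*)\to0$.

The gradient $\nabla\psi(w)=n\kappa\int r\,\tilde x\,\mathbf 1\{w\cdot\tilde x>0\}\,d\rho$ is Lipschitz near $S^d$, by (4). If $|\psi|$ had the maximum value $\sqrt N$ at $u_0\in S^d$, then $1-\psi(u)^2/N=O(|u-u_0|^2)$, and (5) would diverge. Thus $\max_{S^d}|\psi|<\sqrt N$, and (P) applies to $\nu_*$. It gives $[\,|\nu_k-\nu_*|\,]\to0$. Consequently $L_{\nu_k}\to L_{\nu_*}$ and $J(\nu_k)\to J(\nu_*)$, which proves all the claims. ∎

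We record the resulting identities:
$$v_*=\kappa\int\psi\,\varphi_w\,d\nu_*,\qquad \|v_*\|_{\nu_*}^2=n\langle r,v_*\rangle=\int\psi^2d\nu_*,$$
$$\mathcal E=\tfrac n2\|r\|^2+\tfrac12\|v_*\|_{\nu_*}^2+J(\nu_*)=n\langle r,f\rangle-\tfrac n2\|r\|^2-\Gamma(r).\tag{7}$$
They imply that $[\nu_*]\le C\omega$ and that, for every probability measure $\nu$,
$$0\le\Gamma(r)\le\mathcal E,\qquad \int\psi^2d\nu\le2\Gamma(r)+2J(\nu).\tag{8}$$

Let $\nu_{\mathbf w}=N^{-1}\sum_j\delta_{w_j}$, abbreviated to $\mathbf w$ in subscripts. Given $\mathbf w$, the network is a GP with kernel $k_{\mathbf w}$. Let $m_{\mathbf w}$ be its posterior mean. Its normalized stochastic complexity is
$$F_{\mathbf w}=\tfrac12\mathrm{ld}(K_{\mathbf w})+\tfrac12\mathbf y^T(I+K_{\mathbf w})^{-1}\mathbf y-\tfrac12|\boldsymbol\epsilon|^2,$$
and
$$\mathbf y^T(I+K_{\mathbf w})^{-1}\mathbf y=|\mathbf y-m_{\mathbf w}(\mathbf x)|^2+\|m_{\mathbf w}\|_{\mathbf w}^2 .$$
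For a law $Q$ of $\mathbf w$, write $\mathrm{KL}(Q)=\mathrm{KL}(Q\|\nu_0^{\otimes N})$ and $\bar Q=\mathbb E_Q\nu_{\mathbf w}$. Then $J(\bar Q)\le\mathrm{KL}(Q)$. Bayes' rule gives
$$\mathcal F(Q):=\mathrm{KL}(Q)+\mathbb E_QF_{\mathbf w}=F^0+\mathrm{KL}(Q\|\pi).\tag{9}$$

## B Helper lemmas

Since $N\ge n^{c}d_n$, for each fixed $a\in(0,1]$ and all $z\ge0$ we have
$$d_n(z/N)^a\le n^{-ca}(d_n+z).\tag{10}$$
We also have $d_n\omega^{1/\alpha}\le B\le N\omega$ and $\omega\le Cn$.

**Lemma 12.** Let $\ell_t(u)=t\kappa^2\varphi_u(\mathbf x)^T(I+tK_0)^{-1}\varphi_u(\mathbf x)$. Whp, for all $u$, all $0<t\le n^2$ and all $\nu$ with $[\nu]\le n^2$,
$$\ell_t(u)\le Cd_nt^{1/\alpha},\qquad \mathrm{ld}(K_\nu)\le Cd_n[\nu]^{1/\alpha}.$$
The same bounds hold for all $t$ and $\nu$ with $nL_\nu$ and $\sqrt n\varphi_u$ in place of $K_\nu$ and $\varphi_u(\mathbf x)$.

*Proof.* Slabs form a VC class. By (4), whp every slab $\{|u\cdot\tilde x|\le\delta\}$ therefore contains at most $C(n\delta+\log n)$ inputs.

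Since $k_0=(d+1)\kappa^2\int\varphi_u\otimes\varphi_u\,d\tau$, we have
$$\ell_t(u)=\min_b\Big\{t\kappa^2\Big|\varphi_u(\mathbf x)-\int b(u')\varphi_{u'}(\mathbf x)\,d\tau\Big|^2+\frac{\|b\|^2_{L^2(\tau)}}{d+1}\Big\}.$$
If $tn\kappa^2\le1$, take $b=0$. Otherwise put $\delta=(tn\kappa^2)^{-1/(d+3)}\ge cn^{-3/4}$. Take $b$ to be a multiple of the indicator of the cap of radius $\delta$ around $u$, normalized by $\int b(u')u'\,d\tau=u$. Then $\|b\|^2\le C\delta^{-d}$. The approximation error is $O(\delta)$, and it vanishes outside a slab of width $C\delta$. Thus
$$\ell_t(u)\le C(tn\kappa^2\delta^3+\delta^{-d})\le Cd_nt^{1/\alpha}.$$
Integrating $\frac d{dt}\mathrm{ld}(tK_0)=\frac{d+1}t\int\ell_t\,d\tau$ gives $\mathrm{ld}(tK_0)\le Cd_nt^{1/\alpha}$. For $t=[\nu]$, monotonicity and concavity give
$$\mathrm{ld}(K_\nu)\le\mathrm{ld}(tK_0)+\operatorname{Tr}K_\nu(I+tK_0)^{-1}\le\mathrm{ld}(tK_0)+\sup_u\ell_t(u).$$
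The population version uses (4) in place of the slab count. ∎

**Lemma 13.** Let $\Phi\in\{\mathrm{ld},\mathrm{df}\}$. On the event of Lemma 12, the following hold uniformly.

(i) Suppose that $A$ has the nonzero spectrum of $K_\nu$ or $nL_\nu$, with $[\nu]\le C\omega$. If $A'\succeq0$ and $I+A'\succeq(1-C\eta)(I+A)$, then $\Phi(A')\ge\Phi(A)-o(B)$.

(ii) If $[\mu]\le C((B/N)^{1/4}+B/N)$, then $\Phi(K_\mu)=o(B)$.

*Proof.* (i) By the min-max principle, the contribution of an eigenvalue $\lambda$ of $A$ decreases by at most $\min(C\eta,\lambda)\le C\eta\log(1+\lambda/\eta)$. The total decrease is at most $C\eta\,\mathrm{ld}(A/\eta)\le C\eta^{1-1/\alpha}B$.

(ii) Combine Lemma 12 with (10). ∎

The next bound is of the type proved by Rudelson and Vershynin (2008). We prove it by Maurey's sampling argument, as in Schapire et al. (1998).

**Lemma 14.** Let $Z_1,\dots,Z_k$, with $k\le n$, be independent random vectors in $[-1,1]^p$, where $p\le n^C$. Put $S(z)=\sum_i(Z_i\cdot z)^2$. With probability at least $1-1/n$, for all $\|z\|_1\le1$,
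$$S(z)\le C\,\mathbb ES(z)+C\log^3n,\qquad \mathbb ES(z)\le C\,S(z)+C\log^3n .$$

*Proof.* Let $\mathsf n_t(z)=\#\{i:|Z_i\cdot z|>t\}$, and let $\bar{\mathsf n}_t(z)$ be its mean. Fix a dyadic $t\in[n^{-1/2},1]$. Let $z'$ be the average of $l=\lceil Ct^{-2}\log n\rceil$ independent vectors with mean $z$, each equal to zero or to a signed coordinate vector. For any fixed $Z\in[-1,1]^p$, Hoeffding's inequality gives $\mathbb P(|Z\cdot(z'-z)|>t)\le1/n$.

There are at most $(2p+1)^l$ possible values of $z'$. By Chernoff's inequality and a union bound, with the stated probability, each of $\mathsf n_{2t}(z')$ and $\bar{\mathsf n}_{2t}(z')$ is at most twice the other plus $Cl\log n$, for all $t$ and $z'$. Averaging over $z'$ gives
$$\bar{\mathsf n}_{3t}(z)\le2\,\mathsf n_t(z)+Ct^{-2}\log^2n,\qquad \mathsf n_{3t}(z)\le2\,\bar{\mathsf n}_t(z)+Ct^{-2}\log^2n .$$
Multiply by $t^2$ and sum over $t$. ∎

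Define
$$\|v\|_\sharp=\frac{\|v\|_{\mathcal B}}{\kappa\sqrt\omega},\qquad \mathcal R(v)=r(\mathbf x)\cdot v(\mathbf x)-n\langle r,v\rangle.$$
By (4), $\|v\|_\sharp\le C\|v\|_\nu$ whenever $[\nu]\le C\omega$.

**Lemma 15.** We have $|r(\mathbf x)|^2=n\|r\|^2+o_P(B)$. Moreover, whp, every $v$ of finite Barron norm satisfies
$$\|v\|_\infty^2\le C\eta^4\big(\min\{n\|v\|^2,|v(\mathbf x)|^2\}+\|v\|_\sharp^2\big),\tag{11}$$
$$n\|v\|^2\le C|v(\mathbf x)|^2+n^{-c}\|v\|_\sharp^2,\tag{12}$$
$$|\mathcal R(v)|\le\eta\sqrt B\,\big(|v(\mathbf x)|+\|v\|_\sharp\big).\tag{13}$$

*Proof.* Partition $\Omega$ into cubes $\Omega_a$ of side $h$, where $nh^d\asymp\log^4n$. Whp each cube contains between $n\rho(\Omega_a)/2$ and $2n\rho(\Omega_a)$ inputs. Let $P$ be conditional expectation on the partition, and let $P^\perp=I-P$.

We first check that
$$\kappa^2\omega h^2\le n^{-c}.\tag{14}$$
If $N\ge n$, then $\omega\le C$ and (14) is clear. Otherwise $N\le Cn/\omega$, and Assumption 4 gives $n\kappa^2\omega\le C(n/\omega)^\alpha$. Hence $\kappa^2\omega\le Cn^{3/(2d+3)}$. This implies (14), because $3/(2d+3)<2/d$.

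The oscillation of $v$ on a cube is at most $Ch\|v\|_{\mathcal B}\le n^{-c}\|v\|_\sharp$. Averaging over the cube, or over its inputs, proves (11).

For (12), normalize so that $\|v\|_{\mathcal B}<1$. Up to a negligible uniform error $Cn^{-2}$, we may write $v=\sum_uz_u\varphi_u$ over an $n^{-2}$-net of $S^d$, with $\|z\|_1\le1$. Lemma 14, applied to the vectors $(P^\perp\varphi_u(x_i)/Ch)_u$, gives
$$|P^\perp v(\mathbf x)|^2\le Cn\|P^\perp v\|^2+Ch^2\log^3n.$$
Next condition on the cube containing each input, and form disjoint pairs of inputs within each cube. For a pair in $\Omega_a$,
$$\mathbb E(v(x_i)-v(x_j))^2=\frac2{\rho(\Omega_a)}\int_{\Omega_a}(P^\perp v)^2d\rho.$$
Lemma 14, applied to the vectors $((\varphi_u(x_i)-\varphi_u(x_j))/Ch)_u$, therefore gives
$$n\|P^\perp v\|^2\le C|v(\mathbf x)|^2+Ch^2\log^3n.$$
Finally, $n\|Pv\|^2\le4|v(\mathbf x)|^2+4|P^\perp v(\mathbf x)|^2$. These three bounds and (14) prove (12).

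For (13), note that $\mathbb E\sum_a\mathcal R(\mathbf 1_{\Omega_a})^2\le n\|r\|^2\le2B$. By Cauchy–Schwarz, uniformly in $v$,
$$|\mathcal R(Pv)|\le O_P(\eta^2\sqrt B)\,\sqrt n\|v\|.$$
Symmetrization and Hoeffding's inequality on the net give
$$\mathbb E\sup_u|\mathcal R(P^\perp\varphi_u)|\le Ch\sqrt{B\log n}.$$
Thus $|\mathcal R(P^\perp v)|\le O_P(n^{-c}\sqrt B)\|v\|_\sharp$. Now apply (12).

For the first assertion, write $r=Pr+P^\perp f-P^\perp v_*$. Since $\|v_*\|_\sharp^2\le CB$,
$$\|r\|_\infty^2\le C(h^{-d}\|r\|^2+1+n^{-c}B)=o(B).$$
The variance of $|r(\mathbf x)|^2$ is therefore at most $n\|r\|^2\|r\|_\infty^2=o(B^2)$. ∎

We now describe the NNGP fit of the noise alone. Put
$$\mathbf e=(I+K_0)^{-1}\boldsymbol\epsilon,\qquad \tilde\psi(w)=\kappa\,\mathbf e\cdot\varphi_w(\mathbf x),\qquad \zeta=\kappa\int\tilde\psi\,\varphi_w\,d\nu_0 .$$
Then $\zeta(\mathbf x)=\boldsymbol\epsilon-\mathbf e$ and $\|\zeta\|_0^2=\int\tilde\psi^2d\nu_0$. Also
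$$W:=\boldsymbol\epsilon^TK_0(I+K_0)^{-1}\boldsymbol\epsilon=|\boldsymbol\epsilon-\mathbf e|^2+\|\zeta\|_0^2=|\boldsymbol\epsilon|^2-|\mathbf e|^2-\|\zeta\|_0^2 .\tag{15}$$
By Chebyshev's inequality, $W=\mathrm{df}(K_0)+o_P(B)$ and $\mathbf e\cdot r(\mathbf x)=o_P(B)$.

**Lemma 16.**

(i) $\frac12\mathrm{ld}(K_0)-\frac12\mathrm{df}(K_0)=T_1+o_P(B)$.

(ii) If $q$ is deterministic and $n\|q\|^2\le CB$, then $\|q-\zeta\|^2=\|q\|^2+V+o_P(B/n)$. Also $\int\zeta^4d\rho=o_P(B/n)$.

(iii) Uniformly over probability measures $\nu$ with $J(\nu)<\infty$,
$$\Big|\int\tilde\psi^2\,d(\nu-\nu_0)\Big|+\Big|\int\psi\tilde\psi\,d\nu\Big|\le o_P(1)\,(B+J(\nu)).$$

*Proof.* On the RKHS of $k_0$, put $k_x=k_0(\cdot,x)$, $\Sigma=n\int k_x\otimes k_x\,d\rho$ and $\hat\Sigma=\sum_ik_{x_i}\otimes k_{x_i}$. The population part of (11) gives $\|(I+\Sigma)^{-1/2}k_x\|_0^2\le C\eta^4$. By (B), $\hat\Sigma\approx_\eta\Sigma$ whp. Lemma 13(i), used in both directions, proves (i).

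We have $\zeta=(I+\hat\Sigma)^{-1}\sum_i\epsilon_ik_{x_i}$ and $n\|\zeta\|^2=\|\Sigma^{1/2}\zeta\|_0^2$. Given the inputs, $\Sigma^{1/2}\zeta$ is Gaussian with covariance
$$S=\Sigma^{1/2}\big[(I+\hat\Sigma)^{-1}-(I+\hat\Sigma)^{-2}\big]\Sigma^{1/2}\preceq2I .$$
Write $(I+\hat\Sigma)^{-1}=(I+\Sigma)^{-1/2}(I+E)(I+\Sigma)^{-1/2}$, with $\|E\|\le2\eta$. Replacing $\hat\Sigma$ by $\Sigma$ changes $\operatorname{Tr}\Sigma(I+\hat\Sigma)^{-1}$ by $O(\eta d_n)$. It changes $(I+\hat\Sigma)^{-1}\Sigma^{1/2}$ by $O(\eta\sqrt{d_n})$ in Hilbert–Schmidt norm. Hence $\operatorname{Tr}S=nV+O(\eta d_n)$.

Since $S\preceq2I$, both $n\|\zeta\|^2$ and $n\langle q,\zeta\rangle$ have conditional variance $O(B)$. Moreover $\operatorname{Var}\zeta(x)\le C\eta^4$, so $\mathbb E_{\boldsymbol\epsilon}\int\zeta^4d\rho\le C\eta^4B/n$. This proves (ii).

For (iii), $\tilde\psi(u)$ is conditionally Gaussian with variance at most $\ell_1(u)\le Cd_n$. It is $Cn$-Lipschitz whp. A net argument gives $\sup_u\tilde\psi(u)^2\le Cd_n\log n$ whp. By (P) and (10),
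$$\int\tilde\psi^2\,d|\nu-\nu_0|\le n^{-c}(d_n+J(\nu)).$$
Together with (8) and Cauchy–Schwarz, this also bounds $\int\psi\tilde\psi\,d(\nu-\nu_0)$. Finally, $\int\psi\tilde\psi\,d\nu_0=\mathbf e\cdot v(\mathbf x)$ for $v=\kappa\int\psi\varphi_w\,d\nu_0$. This variable is centered, with conditional variance at most
$$v(\mathbf x)^T(I+K_0)^{-1}v(\mathbf x)\le\|v\|_0^2\le2\mathcal E.\qquad∎$$

## C Proof of the main results

### C.1 Proofs related to the normalized stochastic complexity

**Lemma 17 (Construction).** On the event of Lemma 12, there is a law $Q$, depending on the data only through the inputs, with $\mathrm{KL}(Q)\le J(\nu_*)+o(B)$. For $Q$-almost every $\mathbf w$, uniformly,
$$I+K_{\mathbf w}\succeq(1-C\eta)(I+K_{\nu_*}),\qquad \Phi(K_{\mathbf w})=\Phi(K_0)+o(B)\quad\text{for }\Phi=\mathrm{ld},\mathrm{df}.$$

*Proof.* Let $\nu=(1-\eta)\nu_*+\eta\nu_0$, so that $J(\nu)\le J(\nu_*)$. Put $R=(N/d_n)^{1/2}\ge N^c$ and $E=\{|w|^2>R\}$. Define
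$$\nu^{\rm big}=\nu|_E,\qquad \nu^{\rm sm}=(\nu+z\nu_0)|_{E^c},\qquad z=\frac{\nu(E)}{\nu_0(E^c)}\le\frac{2[\nu^{\rm big}]}R.$$
Then $\nu^{\rm sm}$ is a probability measure.

*Splitting the entropy.* Write $J(\nu)=N\int\mathrm{ent}(\varrho)\,d\nu_0$, where $\varrho=d\nu/d\nu_0$ and $\mathrm{ent}(t)=t\log t-t+1$. Apply $\mathrm{ent}(t)\ge tb-e^b$ with $b=(1-\eta)|w|^2/2$. Since $N\int_Ee^b\,d\nu_0\to0$,
$$N\int_E\mathrm{ent}(\varrho)\,d\nu_0\ge\frac{1-\eta}2N[\nu^{\rm big}]-1 .$$
In particular $N[\nu^{\rm big}]\le CB$ and $Nz=o(B)$. On $E^c$, use $\mathrm{ent}(\varrho+z)\le\mathrm{ent}(\varrho)+z(\varrho+z)$. Since $N\nu_0(E)\to0$, we obtain
$$J(\nu^{\rm sm})+\tfrac N2[\nu^{\rm big}]\le J(\nu_*)+o(B).\tag{16}$$

*Large neurons.* We use leverage sampling, as in Bach (2017b), while also controlling the total mass. Let $\mu$ be the image of $|w|^2\nu^{\rm big}$ under $w\mapsto w/|w|$. Then $K_\mu=K_{\nu^{\rm big}}$ and $[\mu]=[\nu^{\rm big}]$. Put
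$$\ell(u)=\kappa^2\varphi_u(\mathbf x)^T(I+K_\mu)^{-1}\varphi_u(\mathbf x)+\frac1{[\mu]},\qquad D=\int\ell\,d\mu=\mathrm{df}(K_\mu)+1,\qquad p=\lceil D\log^4n\rceil.$$
Lemma 12 gives $D\le1+Cd_n(B/N)^{1/\alpha}$. Hence $p\log n=o(B)$ by (10), and $p\le\eta N$ by Assumption 4.

Draw $u_1,\dots,u_p$ independently from $\ell\mu/D$, and set $t_j=D/(p\,\ell(u_j))$. We may apply (B) with $b=D/p$. We may also apply Chebyshev's inequality to $\sum t_j$, because $t_j\le[\mu]D/p$. Some outcome therefore satisfies
$$\sum_jt_j\kappa^2\varphi_{u_j}(\mathbf x)\varphi_{u_j}(\mathbf x)^T\approx_\eta K_\mu,\qquad\sum_jt_j\le(1+\eta)[\mu].$$
Fix this outcome. For $j\le p$, draw $w_j$ uniformly from the ball of radius $n^{-3}$ around $\sqrt{Nt_j}\,u_j$. The total relative entropy is $\frac N2\sum t_j+O(p\log n)$. Moving from the centers changes the Gram matrix by at most $C\omega/n^2\le C/n$ in norm.

*Small neurons.* Draw the other $N-p$ neurons independently from $\nu^{\rm sm}$. By rotation invariance and homogeneity, $K_{\nu^{\rm sm}}\succeq\frac\eta2K_0$. By Lemma 12, (B) therefore applies with $b=CRd_n/(\eta N)=C/(\eta R)$. With probability $1-o(1)$, the contribution of these neurons to $K_{\mathbf w}$ is $\approx_{C\eta}K_{\nu^{\rm sm}}$. By Chebyshev's inequality, their contribution to $[\nu_{\mathbf w}]$ is also at most $C\omega$ with probability $1-o(1)$.

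Condition on both events. This multiplies the bound $J(\nu^{\rm sm})$ on their relative entropy by at most $1+o(1)$ and adds $O(1)$.

Let $Q$ be the resulting law of all the neurons. The entropy bound follows from (16). Put $\nu'=\nu^{\rm sm}+\nu^{\rm big}$. Then $K_{\mathbf w}\approx_{C\eta}K_{\nu'}$ and $\nu'\ge(1-\eta)\nu_*$, which gives the operator inequality. Since $[\nu_{\mathbf w}]+[\nu']\le C\omega$, Lemma 13(i) gives $\Phi(K_{\mathbf w})=\Phi(K_{\nu'})+o(B)$. Finally,
$$|\Phi(K_{\nu'})-\Phi(K_0)|\le\Phi(K_{|\nu'-\nu_0|})=o(B),$$
by subadditivity, (P) and Lemma 13(ii). ∎

**Lemma 18 (Coupling).** On the event of Lemma 12, uniformly over $Q$ with $\mathrm{KL}(Q)\le CB$,
$$\mathbb E_Q\,\mathrm{ld}(K_{\mathbf w})\ge\mathrm{ld}(K_0)-o(B).$$

*Proof.* First let $\mathbf w'\sim\nu_0^{\otimes N}$. Discard the neurons with $|w_j'|^2>R$, and apply (B) with $b=C/R$. With probability $1-o(1)$, we get $I+K_{\mathbf w'}\succeq(1-C\eta)(I+K_0)$. By Lemma 13(i), $\mathbb E\,\mathrm{ld}(K_{\mathbf w'})\ge\mathrm{ld}(K_0)-o(B)$.

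Couple $\mathbf w\sim Q$ with $\mathbf w'$ by (M), and put
$$\mu=\mathbb E\,\frac1N\sum_j\mathbf 1\{w_j\ne w_j'\}\,\delta_{w_j'}.$$
Then $\mu\le\nu_0$, and $\mu$ has mass at most $C\sqrt{B/N}$. By Cauchy–Schwarz, $[\mu]\le C(B/N)^{1/4}$. Monotonicity, subadditivity and concavity give
$$\mathbb E\,\mathrm{ld}(K_{\mathbf w'})\le\mathbb E\,\mathrm{ld}(K_{\mathbf w})+\mathrm{ld}(K_\mu).$$
Lemma 13(ii) completes the proof. ∎

*Proof of Theorem 5.* **Upper bound.** Take $Q$ from Lemma 17, and let $A=\mathbb E_Q(I+K_{\mathbf w})^{-1}$. Then
$$\mathbb E_QF_{\mathbf w}=\tfrac12\mathbb E_Q\,\mathrm{ld}(K_{\mathbf w})+\tfrac12f(\mathbf x)^TAf(\mathbf x)+\boldsymbol\epsilon^TAf(\mathbf x)-\tfrac12\boldsymbol\epsilon^T(I-A)\boldsymbol\epsilon .$$
By Lemma 17, $\operatorname{Tr}(I-A)=\mathrm{df}(K_0)+o(B)$ and
$$f(\mathbf x)^TAf(\mathbf x)\le(1+C\eta)\big(|r(\mathbf x)|^2+\|v_*\|_{\nu_*}^2\big).$$
The matrix $A$ does not depend on the noise, and $0\preceq A\preceq I$. The two noise terms thus have conditional variance $O_P(B)$. By (7), (9) and Lemmas 15 and 16(i),
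$$F^0\le T_1+\mathcal E+o_P(B).\tag{17}$$

**An a priori bound.** We use the inequalities
$$\tfrac12|\mathbf y-m_{\mathbf w}(\mathbf x)|^2\ge\mathbf e\cdot(\mathbf y-m_{\mathbf w}(\mathbf x))-\tfrac12|\mathbf e|^2,\qquad \mathbf e\cdot m_{\mathbf w}(\mathbf x)\le\tfrac14\|m_{\mathbf w}\|_{\mathbf w}^2+\int\tilde\psi^2d\nu_{\mathbf w}.$$
For every $Q$ of finite relative entropy, they give
$$\mathcal F(Q)\ge\mathrm{KL}(Q)+\tfrac14\mathbb E_Q\|m_{\mathbf w}\|_{\mathbf w}^2-\int\tilde\psi^2d\bar Q+\mathbf e\cdot f(\mathbf x)-\tfrac12|\boldsymbol\epsilon-\mathbf e|^2 .$$
Here $\mathbf e\cdot f(\mathbf x)=\mathbf e\cdot r(\mathbf x)+\int\psi\tilde\psi\,d\nu_*=o_P(B)$. By (15) and Lemma 16(iii), whp all such $Q$ satisfy
$$\mathcal F(Q)\ge\tfrac12\mathrm{KL}(Q)+\tfrac14\mathbb E_Q\|m_{\mathbf w}\|_{\mathbf w}^2-CB.\tag{18}$$

**Lower bound.** Let $Q$ be any law with $\mathrm{KL}(Q\|\pi)\le1$. By (9), (17) and (18), whp
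$$\mathrm{KL}(Q)+\mathbb E_Q\|m_{\mathbf w}\|_{\mathbf w}^2\le CB,\qquad[\bar Q]\le C\omega.\tag{19}$$
Define
$$\xi_{\mathbf w}=m_{\mathbf w}-v_*-\zeta,\qquad \mathbf g=r(\mathbf x)+\mathbf e,\qquad \mathcal L(v)=n\langle r,v\rangle+\mathbf e\cdot v(\mathbf x).$$
Then $\mathbf y-m_{\mathbf w}(\mathbf x)=\mathbf g-\xi_{\mathbf w}(\mathbf x)$ and $\mathbf g\cdot v(\mathbf x)=\mathcal L(v)+\mathcal R(v)$. Since $\mathcal L(\kappa\varphi_w)=\psi(w)+\tilde\psi(w)$,
$$\tfrac12\|m_{\mathbf w}\|_{\mathbf w}^2-\mathcal L(m_{\mathbf w})\ge-\tfrac12\int(\psi+\tilde\psi)^2d\nu_{\mathbf w}.$$
With $\bar\xi=\mathbb E_Q\xi_{\mathbf w}$, expanding the square gives
$$\begin{aligned}\mathcal F(Q)\ge{}&\mathrm{KL}(Q)-\tfrac12\int(\psi+\tilde\psi)^2d\bar Q+\tfrac12\mathbb E_Q\,\mathrm{ld}(K_{\mathbf w})+\mathcal L(v_*+\zeta)\\&+\tfrac12|\mathbf g|^2-\tfrac12|\boldsymbol\epsilon|^2+\tfrac12\mathbb E_Q|\xi_{\mathbf w}(\mathbf x)|^2-\mathcal R(\bar\xi).\end{aligned}$$
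By Lemmas 15 and 16(iii), the following identities hold up to $o_P(B)$:
$$\int(\psi+\tilde\psi)^2d\bar Q=\int\psi^2d\bar Q+\|\zeta\|_0^2,\qquad \mathcal L(v_*+\zeta)=n\langle r,v_*\rangle+\|\zeta\|_0^2,\qquad |\mathbf g|^2=n\|r\|^2+|\mathbf e|^2 .$$
The form of $\nu_*$ gives the exact identity
$$\mathrm{KL}(Q)-\tfrac12\int\psi^2d\bar Q=\mathrm{KL}(Q\|\nu_*^{\otimes N})-\Gamma(r).$$
By (4), (7), (15), (19) and Cauchy–Schwarz, $\|\bar\xi\|_\sharp\le C\sqrt B$. Hence (13) gives
$$|\mathcal R(\bar\xi)|\le\tfrac14\mathbb E_Q|\xi_{\mathbf w}(\mathbf x)|^2+o(B).$$
We substitute these estimates and use (7), (15) and Lemmas 16(i) and 18. The result is
$$\mathcal F(Q)\ge T_1+\mathcal E+\mathrm{KL}(Q\|\nu_*^{\otimes N})+\tfrac14\mathbb E_Q|\xi_{\mathbf w}(\mathbf x)|^2-o_P(B).$$
Taking $Q=\pi$ and comparing with (17) proves the theorem, since $T_1+\mathcal E\asymp B$. The comparison also shows that
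$$\mathbb E_Q|\xi_{\mathbf w}(\mathbf x)|^2=o_P(B)\qquad\text{whenever }\mathrm{KL}(Q\|\pi)\le1.\tag{20}$$
∎

### C.2 Proofs related to the generalization errors

*Proof of Theorem 7.* Take $Q=\pi$. By (12), (20) and the bound $\|\bar\xi\|_\sharp^2\le CB$, we have $n\|\bar\xi\|^2=o_P(B)$. Since $f-\bar m=r-\zeta-\bar\xi$, Lemma 16(ii) gives the result. ∎

*Proof of Theorem 6.* Let $\mathcal A=\{[\nu_{\mathbf w}]\le C_1\omega\}$, with $C_1$ large. Apply (18) to $\pi(\cdot\mid\mathcal A^c)$. By (9), (17) and (P), whp
$$-\log\pi(\mathcal A^c)\ge cC_1N\omega-CN\omega\ge N.$$
Now let $Q=\pi(\cdot\mid\mathcal A)$. By (19), $\mathbb E_Q\|\xi_{\mathbf w}\|_\sharp^2\le CB$. Thus (12) and (20) give
$$\mathbb E_Q\|\xi_{\mathbf w}\|^2=o_P(B/n).\tag{21}$$

The predictive law is the $\pi$-mixture of the laws $\mathcal N(m_{\mathbf w}(x),1+c_{\mathbf w}(x))$, where
$$c_{\mathbf w}(x)=\sup\{v(x)^2:|v(\mathbf x)|^2+\|v\|_{\mathbf w}^2\le1\}.$$
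On $\mathcal A$, (11) gives $c_{\mathbf w}\le C\eta^4$. By (12), $c_{\mathbf w}(x)$ is also at most a constant times the same supremum with $n\|v\|^2$ in place of $|v(\mathbf x)|^2$. Therefore
$$\int c_{\mathbf w}\,d\rho\le C\,\mathrm{df}(nL_{\mathbf w})/n\le CB/n.$$

**Upper bound.** Restrict the mixture to $\mathcal A$ and use the convexity of relative entropy. This gives
$$G\le-\log\pi(\mathcal A)+\tfrac12\mathbb E_Q\|r-\zeta-\xi_{\mathbf w}\|^2+\tfrac14\mathbb E_Q\int c_{\mathbf w}^2\,d\rho .$$
The claim follows from (21) and Lemma 16(ii).

**Lower bound.** We may assume $U\ge1$. Let $\mathrm{cl}_S$ denote clipping to $[-S,S]$, and put $t=\mathrm{cl}_{U+1}(r-\zeta)$. Fix $\vartheta>0$. Choose $S$ so that $\mathbb P(|b+Z|<S)\ge1-\vartheta$ for all $|b|\le U+1$, where $Z$ is standard normal. At each $x$, consider the test function
$$\chi(y)=t(x)\,\mathrm{cl}_S\big(y-v_*(x)-\zeta(x)\big).$$
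Its mean under $\mathcal N(f(x),1)$ is at least $(1-\vartheta)t(x)^2$.

By symmetry, $\mathbb E\exp(t\,\mathrm{cl}_S(\sqrt{1+c}\,Z))\le e^{t^2(1+c)/2}$. The function $e^{t\,\mathrm{cl}_S}$ is bounded by $C'$ and is $C'|t|$-Lipschitz, where $C'$ depends on $S$ and $U$. Hence
$$\log\mathbb E_{p_n}e^\chi\le\tfrac12(1+C\eta^4)\,t(x)^2+C'|t(x)|\,\mathbb E_Q|\xi_{\mathbf w}(x)|+C'e^{-N}.$$
The Gibbs variational principle, integration over $x$ and (21) give
$$G\ge(\tfrac12-\vartheta)\|t\|^2-o_P(B/n).$$
Wherever $|\zeta|\le1$, we have $|t|\ge|\mathrm{cl}_U(r)-\zeta|$. Thus
$$\|t\|^2\ge\|\mathrm{cl}_U(r)-\zeta\|^2-(U+1)^2\int\zeta^4d\rho.$$
Apply Lemma 16(ii) and let $\vartheta\downarrow0$. ∎

### C.3 Proofs related to the dependence on the width

The quantities $\mathcal E$ and $r$ depend on $n$ and $\sigma$ only through $n/\sigma^2$. We may therefore keep $\sigma=1$ here without rescaling $f$.

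*Proof of Theorem 8.* (i) By (8), $n\langle r,v_1\rangle\le\frac12\|v_1\|_0^2+\Gamma(r)$. By Proposition 2, $n\langle r,v_2\rangle\le\frac{\sqrt N}\kappa\|v_2\|_{\mathcal B}$. Substituting in (7) gives
$$\mathcal E+\tfrac n2\|f-v_1-v_2-r\|^2\le\tfrac n2\|f-v_1-v_2\|^2+\tfrac12\|v_1\|_0^2+\tfrac{\sqrt N}\kappa\|v_2\|_{\mathcal B}.\tag{22}$$
In particular $\mathcal E\le\mathcal H$.

For the converse, radial integration gives $v_*=\kappa\int b\,\varphi_u\,d\tau$, where
$$b=(d+1)e^{-\Gamma(r)/N}\psi\,(1-\psi^2/N)^{-\bar s},\qquad\int b\psi\,d\tau=\int\psi^2d\nu_*\le2\mathcal E.$$
Let $v_1$ be the contribution of $\{|\psi|\le\sqrt N/2\}$, and let $v_2$ be the rest. On the first set $|b|\le C|\psi|$. On the second, $\sqrt N|b|\le2b\psi$. Together with (8), this yields
$$f=r+v_1+v_2,\qquad n\|r\|^2+\|v_1\|_0^2+\tfrac{\sqrt N}\kappa\|v_2\|_{\mathcal B}\le C\mathcal E.\tag{23}$$

(ii) If $\max_{S^d}|\psi_q|\le z\sqrt N$ with $z<1$, then (5) gives
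$$\Gamma(q)\le\tfrac12(1-z^2)^{-\bar s}\int\psi_q^2\,d\nu_0.\tag{24}$$
Take $q=r_\infty$. Cauchy–Schwarz and the population version of Lemma 12 give
$$\psi_q(u)^2\le Cd_n\,n\langle q,(I+nL_0)q\rangle\le Cd_n\mathcal E_\infty=o(N).$$
Then (6) and (24) imply $\mathcal E\ge(1-o(1))\mathcal E_\infty$. Finally, apply (22) with $v_1=f-r_\infty$ and $v_2=0$. ∎

*Proof of Theorem 9.* Suppose that, for all small $\delta$, there is $f_\delta$ with
$$\|f-f_\delta\|\le C\delta^s,\qquad\|f_\delta\|_{H^{\bar s}}\le C\delta^{s-\bar s},\qquad\|f_\delta\|_{\mathcal B}\le C\delta^{s-\theta}.\tag{25}$$
Take $\delta=\delta_\theta$. Use $f_\delta$ as $v_1$ or as $v_2$ in (22), according to which entry of $\delta_\theta$ is smaller. This gives $\mathcal E\le Cn\delta_\theta^{2s}$.

In the other direction, if $\mathcal E\le\vartheta n\delta^{2s}$ with $\delta=\delta_\theta$, then the decomposition (23) satisfies
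$$\|r\|\le C\sqrt\vartheta\,\delta^s,\qquad\|v_1\|_{H^{\bar s}}\le C\sqrt\vartheta\,\delta^{s-\bar s},\qquad\|v_2\|_{\mathcal B}\le C\vartheta\,\delta^{s-\theta}.\tag{26}$$

Let $\Pi$ project on the first $\lceil\delta^{-d}\rceil$ eigenfunctions of $L_0$. By (2) and (4), $\|v\|_{\mathcal B}\le C\|v\|_{H^{\bar s}}$. The upper bound in (3) and dyadic summation therefore show that $f_\delta=\Pi f$ satisfies (25) with $\theta=\bar s$. This proves the upper bound of the theorem.

The eigenvalue decay, and the population version of Lemma 12 with $tn\kappa^2=\delta^{-d-3}$, give
$$\|(I-\Pi)v\|\le C\delta^{\bar s}\|v\|_{H^{\bar s}},\qquad\|(I-\Pi)v\|\le C\delta^{3/2}\|v\|_{\mathcal B}.\tag{27}$$
If (26) holds with $\theta=3/2$ and $\vartheta\le1$, then $\|(I-\Pi)f\|\le C\sqrt\vartheta\,\delta^s$. For small $\vartheta$, this contradicts (3). ∎

*Proof of Theorem 10.* For each target we verify (25) and the following statement.

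**(L)** For every $C_1$ there is $c_1>0$ such that, for small $\delta$, the bounds $\|v_1\|_{H^{\bar s}}\le C_1\delta^{s-\bar s}$ and $\|v_2\|_{\mathcal B}\le C_1\delta^{s-\theta}$ imply
$$\|\min(|f-v_1-v_2|,1)\|\ge c_1\delta^s.$$

These two facts suffice. The upper bound in (3) follows from (25) and (27). The lower bound then follows from (L) with $v_1=\Pi f$ and $v_2=0$. Next, (25), (26) and (L) give
$$c\,\delta_\theta^{2s}\le\|\min(|r|,1)\|^2\le\|r\|^2\le2\mathcal E/n\le C\delta_\theta^{2s}.$$
Theorems 5–7 give the remaining claims.

*Ridge target.* Obtain $f_\delta$ by multiplying $f$ by a smooth function of $x_1/\delta$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. For integers $k\ge2$, we have $\|f_\delta\|_{H^k}\le C\delta^{s-k}$. Also $\|f_\delta\|_{\mathcal B}\le C\int|f_\delta''|\le C\delta^{s-3/2}$. Interpolation gives (25).

Fix an integer $k>\bar s$. Let $\Delta$ be the $k$-th difference in $x_1$ with step $t=a\delta$, and take norms of differences over $\{|x_1|\le1/2\}$. Then
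$$\|\Delta f\|\ge ct^s,\qquad\|\Delta v_1\|\le Ct^{\bar s}\|v_1\|_{H^{\bar s}},\qquad\|\Delta v_2\|\le Ct^{3/2}\|v_2\|_{\mathcal B}.$$
The first bound holds because only one term of $\Delta f$ is nonzero for $-kt<x_1<-(k-1)t$. The last holds because $\Delta\varphi_u$ is $O(t)$ and is supported on an interval of length $kt$ along each line in the $x_1$ direction.

For a small constant $a$, it follows that $\|\Delta(v_1+v_2)\|\le\frac12\|\Delta f\|$. Put $q=f-v_1-v_2$. Since $\Delta f$ is bounded,
$$|\Delta f|\le|\Delta(v_1+v_2)|+C\sum_{j=0}^k\min\big(|q(\cdot+jte_1)|,1\big).$$
Taking norms proves (L).

*Diffuse target.* Truncating the series at $2^{-j}\asymp\delta$ gives (25). Level $j$ has $\asymp2^{jd}$ wavelet coefficients, each equal to $\pm2^{-j(s+d/2)}$. For a fixed function $q$, Hoeffding's inequality shows that at least a quarter of these differ in sign from the coefficients of $q$, except with probability $e^{-c2^{jd}}$. In that case Bessel's inequality gives $\|f-q\|\ge2c_2\,2^{-js}$, for a constant $c_2>0$.

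The unit Barron ball has an $L^2$ net of radius $t$ and logarithmic size at most $Ct^{-d/\bar s}$ (Siegel and Xu, 2024). The ball of radius $a2^{j(\bar s-s)}$ therefore has a $c_22^{-js}$-net of logarithmic size at most $Ca^{d/\bar s}2^{jd}$. The same is true after clipping at a deterministic bound $U$ for $|f|$.

Take $a$ small, and apply a union bound and the Borel–Cantelli lemma. Almost surely, for all large $j$, every $v$ in this ball satisfies $\|f-\mathrm{cl}_U(v)\|\ge c_22^{-js}$. Now $\|v_1+v_2\|_{\mathcal B}\le CC_1\delta^{s-\bar s}$ and $|f-\mathrm{cl}_U(v)|\le\min(|f-v|,2U)$. Choosing $2^{-j}$ to be a small multiple of $\delta$ proves (L). ∎

*Proof of Theorem 11.* Let $\delta^2=96\sqrt N/(n\kappa)$. By hypothesis $n\kappa^2\delta^{2\bar s}\to0$, so $\delta\to0$. Consider the ramp
$$v_2(x)=\delta^{-1}\big[(x_1+\delta/2)_+-(x_1-\delta/2)_+\big].$$
It satisfies $\|f-v_2\|^2=\delta/24$ and $\|v_2\|_{\mathcal B}\le(2+o(1))/\delta$. By (22),
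$$\mathcal E+\tfrac n2\|f-v_2-r\|^2\le(1+o(1))\,n\delta/24.\tag{28}$$

For the matching lower bound, let $g_0$ be the odd function with $g_0'(t)=-\frac12(\frac12-|t|)_+^2$. Then
$$\|g_0\|_\infty=\tfrac1{48},\qquad g_0'(0)=-\tfrac18,\qquad\int(g_0'')^2=\tfrac1{12}.$$
Fix $\vartheta>0$. There is a compactly supported $g\in C^{1,1}$ whose moments vanish up to order $d+3$ and which satisfies
$$\|g\|_\infty<\tfrac1{48},\qquad|g'(0)-g_0'(0)|+\|g''-g_0''\|_{L^2(\mathbb R)}\le\vartheta .$$
To construct it, multiply $g_0$ by a constant slightly below one and by a slowly varying cutoff. If the result has moments $m_j$, subtract $\sum_jm_jL^{-j-1}b_j(t/L)$. Here $b_j\in C_c^\infty$ satisfy $\int t^ib_j\,dt=\mathbf 1\{i=j\}$ for $i,j\le d+3$, and $L$ is large.

Put $q(x)=g''(x_1/\delta)$. Integrating by parts twice in $x_1$ gives
$$|\psi_q(u)|\le\tfrac12n\kappa\delta^2\|g\|_\infty=48\|g\|_\infty\sqrt N,$$
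so (24) applies. The vanishing moments imply that $\|g''(\cdot/\delta)\|^2_{H^{-\bar s}(\mathbb R)}\le C_g\delta^{2\bar s+1}$. Averaging over $x_2,\dots,x_d$ and using (2), we obtain
$$\int\psi_q^2\,d\nu_0=n^2\sup_{\|v\|_0\le1}\langle q,v\rangle^2\le C_g\,n^2\kappa^2\delta^{2\bar s+1}=o(n\delta).$$
Thus $\Gamma(q)=o(n\delta)$, and (6) gives
$$\mathcal E\ge n\delta\Big(-\tfrac12g'(0)-\tfrac14\int(g'')^2-o(1)\Big)\ge n\delta\Big(\tfrac1{16}-\tfrac1{48}-C\vartheta-o(1)\Big).$$
Let $\vartheta\downarrow0$ and compare with (28). We find that $\mathcal E\sim n\delta/24$ and $\|r-(f-v_2)\|^2=o(\delta)$. Since $|f-v_2|\le1/2$,
$$\|\min(|r|,1)\|^2\sim\|r\|^2\sim\frac\delta{24}=\frac{N^{1/4}}{\sqrt{6\kappa n}}.$$
Replace $n$ by $n/\sigma^2$ and apply Theorems 5–7. ∎
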